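# Joint Maximum Likelihood Identification of Linear Dynamics and Noise Covariance Can Need $d^{3/2}$ Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the maximum likelihood estimator (MLE) of the dynamical matrix and noise covariance of a $d$-dimensional linear system whose noise shape is known. The data are $N$ transitions of a stationary trajectory. The system is uniformly stable, and both the covariance and the Hessian of the negative log-density are well conditioned. At fixed confidence, for large $d$ and $N\gtrsim d^{3/2}\sqrt{\log N}$, we show that the worst-case operator-norm error of the MLE is $\sqrt{d/N}+d^{3/2}/N$, up to a factor $\sqrt{\log N}$ in the second term. Ordinary least squares (OLS) has error of order $\sqrt{d/N}$ on the same class, so maximizing the correct likelihood can be worse by a power of $d$. The lower bound uses an explicit non-elliptical density whose log-Hessian is arbitrarily close to the Gaussian one. We also show that score matching has no uniform rate on this class, even for $d=1$.

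**Keywords:** system identification; noise covariance; maximum likelihood; lower bounds; sample complexity

## 1. Introduction

The finite-sample behavior of OLS in linear system identification is well understood. For stable systems with light-tailed noise, its operator-norm error is of order $\sqrt{d/N}$ up to logarithms [2, 3], and recent work gives nearly instance-optimal bounds [4].

OLS makes no use of the shape of the noise distribution. Hu and Li [1] therefore model the noise as $\Sigma^{1/2}w$, where $w$ has a known base density, and estimate $(A,\Sigma)$ jointly by the MLE or by a score-matching estimator (SME). They state a $\tilde O(\sqrt{d/N})$ guarantee for both estimators and report gains over OLS under Student-t noise.

However, the dependence on $d$ is delicate. The model has order $d^2$ parameters, so the guarantee promises accuracy from far fewer samples than parameters. General finite-sample likelihood expansions [5, 6] do not reach this regime. The closest positive results concern Tyler's estimator, which attains the Gaussian rate for independent elliptical samples [7, 8]. This leads to the following question:

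<p align="center"><i>How many transitions does the joint MLE need when the noise is well conditioned but otherwise arbitrary?</i></p>

**Contributions.** We work at fixed confidence, with a stationary trajectory and the dimension-free conditioning of Assumptions 1 and 2.

1. We construct a base density for which the covariance error of the MLE is at least of order $\sqrt{d/N}+d^{3/2}/N$ when $d$ is large and $N\gtrsim d^{3/2}$ (Theorem 1). At $N\asymp d^{3/2}$ this error is a constant, while that of OLS is $O(d^{-1/4})$. Thus the rate stated in [1] cannot hold for general base densities with dimension-free constants.

2. We prove an upper bound for the whole class that matches up to $\sqrt{\log N}$ (Theorem 2). For large $d$ and small $\varepsilon$, the worst-case sample complexity of the MLE is therefore $\tilde\Theta(d/\varepsilon^2+d^{3/2}/\varepsilon)$. The proof uses only two derivatives of the log-density.

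3. We show that no sample size makes the SME uniformly accurate on the class (Proposition 1).

Several ingredients have precedents. Bias caused by many nuisance parameters goes back to Neyman and Scott [9]. Mammen [10] showed that the residuals of a high-dimensional regression have a distorted empirical distribution. Our construction collects such distortions from $d-1$ coordinates and sends them into one covariance entry. The upper bound uses leave-out arguments of the kind found in [11, 12].

Section 2 sets up the problem, Section 3 presents the results, and the appendices contain the detailed proofs.

## 2. Problem Formulation and Preliminaries

### 2.1. Problem Formulation

**System Setting.** We observe $(x_i,x_{i+1})_{i=1}^N$ from the stationary solution of
$$x_{i+1}=A_\star x_i+\Sigma_\star^{1/2}w_i,$$
where the $w_i\in\mathbb R^d$ are i.i.d. with known density $\phi=e^{-V}$. As in [1], square roots are symmetric. Fix $K>1$.

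**Assumption 1 (Base density).** The density $\phi$ has zero mean and identity covariance, $V\in C^2$, and $K^{-1}I\preceq\nabla^2V\preceq KI$.

**Assumption 2 (System).** $K^{-1}I\preceq\Sigma_\star\preceq KI$, and $\|A_\star^t\|\le Ke^{-t/K}$ for all $t\ge0$.

Here $\|\cdot\|$ is the operator norm, and $|\cdot|$ will denote the Euclidean norm. Positive constants $c,C$ depend only on $K$, and $C_\delta$ may also depend on $\delta$. We abbreviate
$$s=\sqrt{d/N},\qquad \beta=d^{3/2}/N .$$

**The Joint Identification Problem.** The error of an estimator is
$$\mathrm{err}=\|\hat A-A_\star\|+\|\hat\Sigma-\Sigma_\star\|.$$
The MLE minimizes $\frac1N\sum_iV(\Sigma^{-1/2}(x_{i+1}-Ax_i))+\frac12\log\det\Sigma$ over all $A$ and all $\Sigma\succ0$.

### 2.2. Preliminaries

**A Convex Parameterization.** Put
$$M=\Sigma^{-1/2},\qquad \theta=[M,\;M(A_\star-A)],\qquad z_i=(\Sigma_\star^{1/2}w_i,\;x_i)\in\mathbb R^{2d}.$$
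Then $\theta_\star=[M_\star,0]$ and $\theta_\star z_i=w_i$. The parameter lies in the space $\mathcal T$ of $d\times2d$ matrices $U=[U^{(1)},U^{(2)}]$ with $U^{(1)}$ symmetric. Let $\Pi$ be the Frobenius projection onto $\mathcal T$. On $\{M\succ0\}$, the objective and its gradient are
$$\hat L(\theta)=\frac1N\sum_iV(\theta z_i)-\log\det M,\qquad
\nabla\hat L(\theta)=\Pi\Big(\frac1N\sum_i\nabla V(\theta z_i)z_i^\top\Big)-[M^{-1},0].\tag{1}$$

Let $L=\mathbb E\hat L$ and $Z=[z_1,\dots,z_N]$. Integration by parts gives $\mathbb E\nabla V(w)=0$ and $\mathbb E\nabla V(w)w^\top=I$, so $\nabla L(\theta_\star)=0$. The matrix $\mathbb Ezz^\top=\mathrm{diag}(\Sigma_\star,\mathbb Exx^\top)$ has spectrum in $[c,C]$. Hence so does the Fisher information $\mathcal I=\nabla^2L(\theta_\star)$.

**Lemma 1 (Curvature).** *Under Assumptions 1 and 2, if $N\ge C_\delta d$, the following hold with probability at least $1-\delta$. We have $\|ZZ^\top/N-\mathbb Ezz^\top\|\le C_\delta s$, the MLE $\hat\theta$ exists and is unique, and*
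$$\|\hat\theta-\theta\|_F\le C\|\nabla\hat L(\theta)\|_F\quad\text{for all }\theta\in\mathcal T\text{ with }M\succ0,\tag{2}$$
$$\Big\|\frac1N\sum_ip_iz_i^\top\Big\|_F^2\le\frac CN\sum_i|p_i|^2\quad\text{for all }p_1,\dots,p_N\in\mathbb R^d.\tag{3}$$

*Proof.* The first claim follows from Lemma 7(iii) in Appendix C. It gives $cI\preceq ZZ^\top/N\preceq CI$, and the upper bound yields (3). The lower bound makes $\hat L$ strongly convex with modulus $c/K$. Since $\hat L$ diverges at infinity and at the boundary of its domain, it has a unique minimizer, and (2) follows. ∎

## 3. Limits of Joint Identification

### 3.1. The OLS Baseline

Split $ZZ^\top/N$ into $d\times d$ blocks $S_{ab}$. Then $\hat A_{\rm ols}-A_\star=S_{12}S_{22}^{-1}$ and $\hat\Sigma_{\rm ols}=S_{11}-S_{12}S_{22}^{-1}S_{21}$. For $N\ge C_\delta d$, Lemma 1 therefore gives the familiar bound
$$\mathrm{err}_{\rm ols}\le C_\delta\sqrt{d/N}\quad\text{with probability at least }1-\delta.\tag{4}$$

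### 3.2. The Maximum Likelihood Estimator (MLE)

**Example 1 (A coupled base density).** Let $\gamma$ be the standard normal density. Fix smooth, even, compactly supported functions $a_1$ and $a_2\not\equiv0$ with
$$\int a_1\gamma=0,\qquad\int ua_1'(u)\gamma(u)\,du=-1,\qquad\int a_2\gamma=\int v^2a_2(v)\gamma(v)\,dv=0.$$
For a small constant $\eta>0$, let $h=-\log(1+\eta a_2)$ and $q=\gamma e^{-h}$. Then $q$ is a non-Gaussian density with unit variance. Write $n=d-1$ and $w=(u,v_1,\dots,v_n)$, with $u$ as coordinate $0$. Define
$$T(w)=t_n+\frac1{\sqrt n}\sum_{j=1}^n\big(h(v_j)-\mathbb E_qh\big),\qquad
\phi_d(w)=\gamma(u)\big(1+\eta a_1(u)\sin T(w)\big)\prod_{j=1}^nq(v_j).$$
The phase $t_n$ is chosen so that $\mathbb Ee^{\mathrm iT}$ is real and nonnegative under $q^{\otimes n}$.

**Lemma 2.** *For every $K>1$ and all sufficiently small $\eta$, the density $\phi_d$ satisfies Assumption 1 for every $d\ge2$.*

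*Proof.* Integrating out $u$ gives $q^{\otimes n}$. Since $\mathbb E\sin T=0$, integrating out $v$ gives $\gamma$. The density is even in each coordinate, so it has zero mean and identity covariance. Up to a constant, $V=V_1+V_2$ with
$$V_1=\tfrac12|w|^2+\sum_jh(v_j),\qquad V_2=F(u,T(w)),\qquad F(u,t)=-\log(1+\eta a_1(u)\sin t).$$
The first two derivatives of $h$ and $F$ are $O(\eta)$. Also $|\nabla T|\le\|h'\|_\infty$ and $\|\nabla^2T\|\le\|h''\|_\infty/\sqrt n$. Hence $\|\nabla^2V-I\|=O(\eta)$, uniformly in $w$ and $d$. ∎

**Theorem 1 (Lower bound).** *Fix $K>1$ and a sufficiently small $\eta=\eta(K)$. Let $A_\star=0$, $\Sigma_\star=I$ and $\phi=\phi_d$. There are numbers $\kappa_d\in[c,C]$ such that, as $d\to\infty$ and $N/d^{3/2}\to\infty$,*
$$(\hat\Sigma_{\rm mle})_{00}=1-(\kappa_d+o_P(1))\frac{d^{3/2}}N+O_P(N^{-1/2}).\tag{5}$$
*Moreover, whenever $d\ge C_\delta$ and $N\ge C_\delta d^{3/2}$, with probability at least $1-\delta$,*
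$$\|\hat\Sigma_{\rm mle}-\Sigma_\star\|\ge c\Big(\sqrt{\frac dN}+\frac{d^{3/2}}N\Big).\tag{6}$$

*Proof sketch.* Each residual coordinate is fitted with about $2d$ parameters, which shifts the average of $h(v_j)$ by order $d/N$. All these shifts have the same sign, so $T$ moves by order $\sqrt n\,d/N$. The likelihood links $T$ to the spread of $u$, and the MLE responds by rescaling $u$. Appendix A gives the full proof. ∎

**Comparison with the Earlier Guarantee.** Example 1 is sub-Gaussian with a dimension-free constant. The proof also shows that $\mathrm{err}_{\rm mle}\to0$ in probability in the regime of (5). So nothing changes there if the MLE is restricted to a hypothesis space containing a fixed operator-norm neighborhood of the truth. At $N=\lceil d^{3/2}\log d\rceil$ the error is at least $c/\log d$, whereas the sample complexity theorem of [1] states $\tilde O(d^{-1/4})$.

That theorem does not assume ellipticity, but its proof uses a reweighting formula derived for elliptical densities. The proof also uses a bound $C_x$ on the state norms, which here is at least of order $\sqrt d$. Our example does not rule out an elliptical version of the theorem, or a version with an extra factor $C_x$.

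### 3.3. The Score-Matching Estimator (SME)

Rapid oscillations are known to make score matching inefficient [13]. In our class they rule out any uniform rate. For $d=1$, $m=\Sigma^{-1/2}$ and $r_i=x_{i+1}-Ax_i$, the SME of [1] minimizes
$$\frac{m^2}N\sum_i\big(V'(mr_i)^2-2V''(mr_i)\big).$$

**Proposition 1.** *Let $d=1$ and $(A_\star,\Sigma_\star)=(0,1)$, with hypothesis space $\Theta=[-1,1]\times[\frac14,4]$. Fix $\eta\in(0,\frac14)$ and $\delta\in(0,1)$. For every sufficiently large $N$ there is a smooth, even, unit-variance density, depending on $N$ and satisfying $|V''-1|\le2\eta$, such that with probability at least $1-\delta$ every SME has $\hat\Sigma_{\rm sme}\le1-\eta/2$.*

*Proof.* Take $V(w)=\alpha_\omega w^2/2-\eta\omega^{-2}\cos(\omega w)+\text{const}$. By the intermediate value theorem, unit variance can be achieved with $\alpha_\omega\to1$ as $\omega\to\infty$. For fixed data, the objective equals
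$$\frac{m^4}N\sum_ir_i^2-2m^2\Big(1+\frac\eta N\sum_i\cos(\omega mr_i)\Big)+o(1),$$
uniformly on $\Theta$. Replacing each cosine by $1$ gives a lower bound $\ell+o(1)$, where $\ell$ is uniquely minimized at $(A,\Sigma)=(\hat A_{\rm ols},\hat\Sigma_{\rm ols}/(1+\eta))$.

Suppose this point is interior to $\Theta$, and fix $A=\hat A_{\rm ols}$. The function $t\mapsto\frac1N\sum_i\cos(tr_i)$ is almost periodic, so it returns to any neighborhood of $1$ with bounded gaps. A change of $O(1/\omega)$ in $m$ therefore brings the objective arbitrarily close to $\min\ell$. By compactness, all minimizers converge to the minimizer of $\ell$.

For Gaussian data and large $N$, that minimizer is interior and has $\Sigma<1-\eta/2$ with probability at least $1-\delta/2$. For fixed $N$, the law of the data converges in total variation to the Gaussian law. Taking $\omega$ large completes the proof. ∎

### 3.4. Single-trajectory Sample Complexity

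Up to a logarithm, no admissible instance is worse for the MLE than Example 1. Let
$$D=-\mathcal I^{-1}\nabla\hat L(\theta_\star)$$
be the usual linear approximation of the error. It is centered and has the Cramér–Rao covariance $\mathcal I^{-1}/N$.

**Theorem 2 (Upper bound).** *Under Assumptions 1 and 2, if $N\ge C_\delta d$, then with probability at least $1-\delta$,*
$$\|D\|\le C_\delta\sqrt{\frac dN},\qquad\|\hat\theta-\theta_\star-D\|_F\le C_\delta\frac{d^{3/2}\sqrt{\log N}}N.\tag{7}$$
*If also $N\ge C_\delta d^{3/2}\sqrt{\log N}$, then on the same event*
$$\mathrm{err}_{\rm mle}\le C_\delta\Big(\sqrt{\frac dN}+\frac{d^{3/2}\sqrt{\log N}}N\Big).$$

*Proof sketch.* By (2), it suffices to bound $\nabla\hat L$ at the explicit point $\theta_\star+D$. We control its population part with a Hilbert–Schmidt estimate on $\nabla^3L$, and its empirical part by leaving out blocks of the trajectory. Appendix B gives the full proof. ∎

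**Corollary 1.** *Fix $K>1$ and $\delta\in(0,\frac12)$. Let $N_\star$ be the least sample size from which on $\mathbb P(\mathrm{err}_{\rm mle}\le\varepsilon)\ge1-\delta$ for every instance satisfying Assumptions 1 and 2. For $d\ge C_\delta$ and $\varepsilon\le1/C_\delta$,*
$$c\Big(\frac d{\varepsilon^2}+\frac{d^{3/2}}\varepsilon\Big)\le N_\star\le C_\delta\Big(\frac d{\varepsilon^2}+\frac{d^{3/2}\sqrt{\log(d/\varepsilon)}}\varepsilon\Big).$$

*Proof.* Theorem 2 gives the upper bound. For the lower bound, apply (6) at $N=\lfloor c'(d/\varepsilon^2+d^{3/2}/\varepsilon)\rfloor$ with $c'$ small. This $N$ lies in the range of (6) once $\varepsilon$ is small. ∎

**Frobenius Error and a Remedy.** We have $\mathbb E\|D\|_F^2\asymp d^2/N$, so the remainder in (7) is of lower order in Frobenius norm as soon as $N\gg d\log N$. The loss in Theorem 1 is thus invisible to first order in that norm.

It can also be removed when $K$ is known. Project $\hat A_{\rm mle}$ and $\hat\Sigma_{\rm mle}$, in Frobenius norm, onto the operator-norm balls around their OLS counterparts with the radius in (4). With probability at least $1-\delta$, these convex sets contain the truth. The resulting estimator then has $\mathrm{err}\le4C_\delta\sqrt{d/N}$, and its Frobenius error is no larger than that of the MLE.

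## 4. Conclusion

For uniformly stable, well-conditioned instances of large dimension, the joint MLE needs $\tilde\Theta(d/\varepsilon^2+d^{3/2}/\varepsilon)$ transitions in the worst case to reach a small operator-norm error $\varepsilon$. OLS needs only the first term. The constant in our example is small, so the separation concerns growth with $d$ and does not conflict with the simulations in [1]. We leave open whether the logarithm can be removed, and whether the second term can occur for $\hat A$ alone or for elliptical densities.

---

**Notations.** For a random vector or matrix, $\|\cdot\|_{L^p}$, $O(\cdot)$ and $O_P(\cdot)$ refer to its Euclidean or Frobenius norm. The notation $O_P(a)$ means a bound of $C_\delta a$ with probability at least $1-\delta$, for each $\delta$. We write $U_j$ for row $j$ of $U$, and $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm of a linear or bilinear map on matrices.

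## Appendix A. Proof of Theorem 1

Let $d\to\infty$ and $\beta\to0$, and put $\rho=s+\beta$. Since $s^2=\beta/\sqrt d$,
$$\rho^2=o(\beta),\qquad\rho/\sqrt d=N^{-1/2}+o(\beta).\tag{A.1}$$
Here $z_i=(w_i,w_{i-1})$, with coordinates labeled $0,\dots,n,0',\dots,n'$. The sequence $(z_i)$ is 1-dependent. The law of $z_i$ is invariant under a sign change of any single coordinate, a property we call *sign symmetry*.

Let $g(v)=v+h'(v)=-(\log q)'(v)$ and $J=\mathbb E_qg^2$. Integration by parts and unit variance give
$$\mathbb E[vg]=1,\qquad\mathbb E[vh']=0,\qquad\mathbb Eh''=\mathbb E[h'g]=\mathbb Eh'^2=J-1>0.\tag{A.2}$$

**Step 1: An explicit approximation.** Let $\Omega$ consist of the positions $(j,l)$ with $j\ne l$ and all positions $(j,l')$, where $1\le j,l\le n$. Define $X_i\in\mathcal T$ to vanish off $\Omega$, with
$$(X_i)_{jl}=-\frac{g(v_{ij})v_{il}+g(v_{il})v_{ij}}{2(J+1)},\qquad(X_i)_{jl'}=-\frac{g(v_{ij})v_{i-1,l}}J.$$
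Set
$$\Delta=\frac1N\sum_iX_i,\qquad y_i=\Delta z_i,\qquad\tau_i=T(w_i+y_i)-T(w_i).$$

Each entry of $X_i$ is odd in the two coordinates that index it and even in all others. So the $X_i$ are martingale differences, and distinct entries are uncorrelated except for the pairs $(j,l),(l,j)$. Hence $\mathrm{Cov}(X_i)\preceq CI$ and $\|\Delta\|_F=O_P(\sqrt d\,s)$. Lemma 8, applied to $\nabla V_1(w_i)$ and $z_i$, gives $\|\Delta\|=O_P(s)$. We claim that
$$\|y_{ij}\|_{L^4}\le Cs,\qquad\|\tau_i\|_{L^2}\le C\rho.\tag{A.3}$$

Split $\Delta$ into the *near* summands $X_{i-1},X_i,X_{i+1}$ and the remaining *far* summands, which are independent of $z_i$. The near part contributes at most $Cd/N\le Cs$ to $\|y_{ij}\|_{L^4}$. For fixed $\zeta$, the variables $(X_k)_j\zeta$ are centered and 1-dependent, with $L^4$ norm at most $C|\zeta|$. Conditioning on $z_i$, the far part contributes at most $C\sqrt{d/N}$.

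For the second bound, write
$$\tau_i=\langle\Delta,\nabla T(w_i)z_i^\top\rangle+O(|y_i|^2/\sqrt n).$$
The remainder has $L^2$ norm at most $C\sqrt ns^2\le C\beta$. In the inner product, the near part contributes at most $C(d/N)\sqrt d=C\beta$. The far part has covariance at most $CI/N$ and contributes at most $Cs$. This proves (A.3).

**Step 2: The MLE is close to $\theta_\star+\Delta$.** We evaluate (1) at this point.

For $V_1$, let $G_j=\frac1N\sum_ig'(v_{ij})z_iz_i^\top$. Lemma 8 and a union bound give $\max_j\|G_j-\mathbb EG_j\|=O_P(s)$. By sign symmetry $\mathbb EG_j$ is diagonal, and its diagonal entries equal $J$ on the support of $\Delta_j$. The first-order Taylor term has rows $\Delta_jG_j$, so it equals $J\Delta+O_P(\beta)$. By (3) and (A.3), the second-order remainder is $O_P(\sqrt ds^2)=O_P(\beta)$. Thus
$$\frac1N\sum_i\nabla V_1(w_i+y_i)z_i^\top=\frac1N\sum_i\nabla V_1(w_i)z_i^\top+J\Delta+O_P(\beta).$$

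For $V_2$, note that $\mathbb E\nabla V_1(w)w^\top=I$, so $\nabla V_2(w_i)z_i^\top$ is centered. Since $|\nabla V_2|\le C$, its average is $O_P(s)$. As $y_{i0}=0$,
$$|\nabla V_2(w_i+y_i)-\nabla V_2(w_i)|\le C\big(|\tau_i|+|y_i|/\sqrt n\big).$$
By (3) and (A.3), the whole contribution of $V_2$ is $O_P(\rho)$.

Finally, $(I+\Delta^{(1)})^{-1}=I-\Delta^{(1)}+O_P(\beta)$, because $\|\Delta\|\|\Delta\|_F=O_P(\beta)$. Altogether,
$$\nabla\hat L(\theta_\star+\Delta)=\Pi\Big(\frac1N\sum_i\nabla V_1(w_i)z_i^\top-[I,0]\Big)+J\Delta+[\Delta^{(1)},0]+O_P(\rho).$$
The explicit terms cancel on $\Omega$. Their other $O(d)$ entries are centered with variance $O(1/N)$. By (2),
$$\hat\theta=\theta_\star+\Delta+R,\qquad\|R\|_F=O_P(\rho).\tag{A.4}$$
In particular, $\|\hat\theta-\theta_\star\|=O_P(\rho)$. Put $\hat\tau_i=T(\hat\theta z_i)-T(w_i)$. Since $|\hat\tau_i-\tau_i|\le C|Rz_i|$,
$$\frac1N\sum_i\big(|Rz_i|^2+\hat\tau_i^2\big)=O_P(\rho^2).\tag{A.5}$$

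**Step 3: The shift of $T$.** Let $b_i=u_iF_{ut}(u_i,T(w_i))$ and $\bar b=\mathbb Eb_i$. The variable $b_i$ is bounded and even in every coordinate. Since
$$F_{ut}=-\frac{\eta a_1'(u)\cos t}{(1+\eta a_1(u)\sin t)^2},$$
we have $\bar b=\eta\,\mathbb E\cos T+O(\eta^2)$. The choice of $t_n$ gives $\mathbb E\cos T\ge(1-\mathrm{Var}_q(h)/2n)^n\ge\frac12$. Hence $\bar b\ge\eta/4$ for small $\eta$.

The conditional mean $\mathbb E[b\mid v]$ is a Lipschitz function of $T$, and deleting two summands changes $T$ by $O(n^{-1/2})$. So for every $f$ with $\mathbb Ef^2\le C$,
$$\mathbb E[b\,f(v_j,v_l)]=\bar b\,\mathbb Ef+O(n^{-1/2}).\tag{A.6}$$

**Lemma 3.** *With $\lambda=\frac1J+\frac1{2(J+1)}$,*
$$\frac1N\sum_ib_i\hat\tau_i=-\tfrac12\bar b(J-1)\lambda\beta+o_P(\beta)+O_P(N^{-1/2}).$$

*Proof.* Let $P=\frac1N\sum_ib_i\nabla T(w_i)z_i^\top$. By 1-dependence, $P-\mathbb EP=O_P(s)$. By sign symmetry, $\mathbb EP$ is supported on the positions $(j,j)$. Each of these entries is $O(1/n)$, by (A.6) and $\mathbb E[vh']=0$. Therefore $P=O_P(s+d^{-1/2})$, and
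$$\frac1N\sum_ib_i(\hat\tau_i-\tau_i)=\langle P,R\rangle+O\Big(\frac1{N\sqrt n}\sum_i|Rz_i|(|y_i|+|Rz_i|)\Big)=O_P\big(\rho^2+\rho/\sqrt d\big).$$
By (A.1), we may replace $\hat\tau_i$ with $\tau_i$.

Let $H_j=\frac1N\sum_ib_ih''(v_{ij})z_iz_i^\top$. Taylor's theorem and (A.3) give
$$\frac1N\sum_ib_i\tau_i=\langle P,\Delta\rangle+\frac1{2\sqrt n}\sum_j\Delta_jH_j\Delta_j^\top+O_P(\sqrt ns^3),\tag{A.7}$$
and $\sqrt ns^3=o(\beta)$. As before, $\max_j\|H_j-\mathbb EH_j\|=O_P(s)$ and $\mathbb EH_j$ is diagonal. By (A.2) and (A.6), its diagonal entries on the support of $\Delta_j$ are $\bar b(J-1)+O(n^{-1/2})$. So the middle term of (A.7) equals
$$\frac{\bar b(J-1)+o_P(1)}{2\sqrt n}\,\|\Delta\|_F^2 .$$

It remains to evaluate $\|\Delta\|_F^2$ and $\langle P,\Delta\rangle$. Let $Y_i$ be the restriction of $\sqrt n\,b_i\nabla T(w_i)z_i^\top$ to $\Omega$. It has the same parities as $X_i$, so it is a martingale difference with covariance at most $CI$. We claim that
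$$\frac1N\sum_{i,k}\langle X_i,Y_k\rangle=\mathbb E\langle X_1,Y_1\rangle+O_P\big(d+d^2/\sqrt N\big).\tag{A.8}$$
The mean is correct by the martingale property. The terms with $|i-k|\le1$ have a sum of variance $O(Nd^4)$. For $|i-k|\ge2$, independence gives
$$\mathbb E\langle X_i,Y_k\rangle^2=\mathrm{tr}(\mathrm{Cov}X_1\,\mathrm{Cov}Y_1)\le Cd^2.$$
Two such terms, indexed by $(i,k)$ and $(\tilde i,\tilde k)$, are uncorrelated unless both $\tilde i$ and $\tilde k$ lie within distance one of $\{i,k\}$. Their sum thus has variance $O(N^2d^2)$. This proves (A.8), and the same proof applies with $X$ in place of $Y$.

By (A.2), $\mathbb EX_{jl}^2=1/(2(J+1))$ and $\mathbb EX_{jl'}^2=1/J$. By (A.2) and (A.6),
$$\mathbb E[X_{jl}Y_{jl}]=-\frac{\bar b(J-1)}{2(J+1)}+O(n^{-1/2}),\qquad\mathbb E[X_{jl'}Y_{jl'}]=-\frac{\bar b(J-1)}J+O(n^{-1/2}).$$
Consequently,
$$\|\Delta\|_F^2=(\lambda+o_P(1))\frac{d^2}N,\qquad\langle P,\Delta\rangle=-\big(\bar b(J-1)\lambda+o_P(1)\big)\beta.$$
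Substituting into (A.7) proves the lemma. ∎

**Step 4: The likelihood equation at $(0,0)$.** Let $\Psi(u,t)=u+F_u(u,t)$. Since $\Delta_0=0$, the $(0,0)$ entry of $\nabla\hat L(\hat\theta)=0$ reads
$$\frac1N\sum_iu_i\Psi\big(u_i+R_0z_i,\;T(w_i)+\hat\tau_i\big)=(\hat M^{-1})_{00}=1-R_{00}+O_P(\rho^2).\tag{A.9}$$
The last equality uses $M^{-1}=I-(M-I)+(M-I)M^{-1}(M-I)$.

Expand each summand to first order at $(u_i,T(w_i))$. The remainder, including the factor $u_i$, is at most $C((R_0z_i)^2+\hat\tau_i^2)$. To see this, let $a_1$ be supported in $[-r,r]$. For $|u_i|\le2r+1$ the bound is Taylor's theorem. For larger $|u_i|$, the remainder is at most $C|u_i|$ and vanishes unless $|R_0z_i|\ge|u_i|/2$. By (A.5), the averaged remainder is $O_P(\rho^2)$.

With $\Psi$ and its derivatives evaluated at $(u_i,T(w_i))$, integration by parts and sign symmetry give
$$\frac1N\sum_iu_i\Psi=1+O_P(N^{-1/2}),\qquad\frac1N\sum_iu_i\Psi_uz_i=\mu e_0+O_P(s).$$
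Here $e_0$ is the coordinate vector and $\mu=\mathbb E[u^2\partial_u^2V]\in[K^{-1},K]$. Also $u_i\Psi_t=b_i$. So (A.9) becomes
$$(1+\mu)R_{00}=-\frac1N\sum_ib_i\hat\tau_i+O_P(\rho^2+N^{-1/2}).$$
Since $\hat\Sigma_{00}=(\hat M^{-2})_{00}=1-2R_{00}+O_P(\rho^2)$, Lemma 3 yields (5) with
$$\kappa_d=\frac{\bar b(J-1)\lambda}{1+\mu}\in[c,C].$$

**Step 5: The operator norm.** The argument for (A.8), applied to the first block, gives $\|\Delta^{(1)}\|_F\ge cd/\sqrt N$ with probability tending to one. Also $\|R\|_F=o_P(d/\sqrt N)$. Hence $\|\hat M-I\|\ge cs$ with probability tending to one, and the same holds for $\|\hat\Sigma-I\|$. Combining this with (5) and $N^{-1/2}=o(s)$ shows that (6) holds with probability tending to one.

This conclusion holds, with the same $c$, along every sequence with $d\to\infty$ and $N/d^{3/2}\to\infty$. If no $C_\delta$ as in the theorem existed, some such sequence would violate it. ∎

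## Appendix B. Sample Complexity Analysis

Assume $N\ge C_\delta d$. Let $\mathcal B=\{U\in\mathcal T:\|U\|\le1/(2\sqrt K)\}$, so that $cI\preceq M\preceq CI$ on $\theta_\star+\mathcal B$. Define
$$\Phi(U)=\nabla L(\theta_\star+U)-\mathcal IU,\qquad f(z,U)=\big(\nabla V(\theta_\star z+Uz)-\nabla V(\theta_\star z)\big)z^\top,$$
$$Q(U)=\frac1N\sum_if(z_i,U)-\mathbb E_zf(z,U).$$
When $D\in\mathcal B$, formula (1) and the definition of $D$ give
$$\nabla\hat L(\theta_\star+D)=\Phi(D)+\Pi Q(D).\tag{B.1}$$

**Lemma 4 (Population smoothness).** *The function $L$ is $C^3$. For $\theta\in\theta_\star+\mathcal B$ and $B\in\mathcal T$, we have $\|\nabla^2L(\theta)\|\le C$ and*
$$\|\nabla^3L(\theta)[B,\cdot,\cdot]\|_{\rm HS}\le C\sqrt d\,\|B\|_F.$$

*Proof.* The Hessian of $-\log\det M$ sends $B$ to $[M^{-1}B^{(1)}M^{-1},0]$. Its derivative consists of $U\mapsto-M^{-1}U^{(1)}M^{-1}B^{(1)}M^{-1}$ and the transposed term. Both satisfy the claimed bound.

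The Hessian of $\mathbb EV(\theta z)$ is $\mathcal H_\theta B=\mathbb E[\nabla^2V(\theta z)Bzz^\top]$, and $\|\mathcal H_\theta\|\le C$. We work on all $d\times2d$ matrices, since restricting to $\mathcal T$ cannot increase the norms.

Write $z=(e,x)$ and change the integration variable from $e$ to $y=\theta z$, with $x$ fixed. The factor $\nabla^2V(y)$ then no longer depends on $\theta$. In direction $U$, the derivative of $z$ is $-SUz$, where $S=[M^{-1},0]^\top$. The logarithmic derivative of the conditional density of $y$ is
$$\sigma_U=\langle\nabla V(w),M_\star M^{-1}Uz\rangle-\mathrm{tr}(M^{-1}U^{(1)}).$$
Differentiation under the integral is justified by the Gaussian tails. It gives the continuous derivative
$$\partial_U(\mathcal H_\theta B)=\mathbb E[\sigma_U\nabla^2V(\theta z)Bzz^\top]-\mathcal H_\theta(BSU)-(\mathcal H_\theta B)U^\top S^\top.$$

As maps of $U$, the last two terms have Hilbert–Schmidt norms at most $C\sqrt{2d}\|BS\|_F$ and $\|\mathcal H_\theta B\|_F\|S\|_F$. Both are at most $C\sqrt d\|B\|_F$.

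For the first term, $\sigma_U$ is centered, so Lemma 7(i) shows that $U\mapsto\sigma_U$ is a bounded map into $L^2$. Apply its adjoint to each entry of $\nabla^2V(\theta z)Bzz^\top$. The squared Hilbert–Schmidt norm is then at most $C\,\mathbb E|Bz|^2|z|^2\le Cd\|B\|_F^2$. ∎

**Lemma 5 (Population term).** *Let $\bar D$ be the Frobenius projection of $D$ onto $\mathcal B$. Then $\|\Phi(\bar D)\|_{L^2}\le C\beta$.*

*Proof.* Projection is 1-Lipschitz. So, by Lemma 7, the Jacobian of $\bar D$ with respect to the noise has operator norm at most $\Lambda$, where $\|\Lambda\|_{L^4}\le C/\sqrt N$. The same lemma gives $\|\bar D\|_{L^4}\le C\sqrt d\,s$.

Lemma 4 implies $\|\nabla\Phi(U)\|_{\rm HS}\le C\sqrt d\|U\|_F$. Applying the Poincaré inequality (C.1) entrywise,
$$\mathbb E\|\Phi(\bar D)-\mathbb E\Phi(\bar D)\|_F^2\le Cd\,\mathbb E\big[\Lambda^2\|\bar D\|_F^2\big]\le C\beta^2.$$

To bound the mean, fix $B\in\mathcal T$ with $\|B\|_F=1$, and let $Y_t=(\nabla^2L(\theta_\star+t\bar D)-\mathcal I)B$. Then
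$$\langle B,\mathbb E\Phi(\bar D)\rangle=\int_0^1\mathbb E\langle Y_t,\bar D\rangle\,dt.$$
We have $\|Y_t\|_F\le C$. Lemma 4 and (C.1) give $\|Y_t-\mathbb EY_t\|_{L^2}\le Cs$. Since $\mathbb ED=0$,
$$\|\mathbb E\bar D\|_F\le\mathbb E\big[\|D\|_F\mathbf 1_{D\notin\mathcal B}\big]\le C\,\mathbb E\big[\|D\|_F\|D\|\big]\le C\beta.$$
Therefore $|\mathbb E\langle Y_t,\bar D\rangle|\le Cs\cdot\sqrt d\,s+C\beta\le C\beta$. ∎

**Lemma 6 (Empirical term).** $Q(D)=O_P(\beta\sqrt{\log N})$.

*Proof.* **Finite memory.** Let $k=\lceil3K\log N\rceil$ and $I_i=\{i-k,\dots,i\}$. Obtain $\bar z_i$ from $z_i$ by setting all noise outside $I_i$ to zero. Then $\|z_i-\bar z_i\|_{L^4}\le C\sqrt dN^{-3}$, and
$$\|f(z_i,U)-f(\bar z_i,U)\|_F\le K\|U\|\,|z_i-\bar z_i|\,(|z_i|+|\bar z_i|).$$
So replacing $z$ by $\bar z$ in the function $Q$ changes $Q(D)$ by $O_P(\beta)$. Inequality (3) also holds for $\bar z_i$, with an $O_P(1)$ constant. We leave $D$ itself unchanged.

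Put $\bar f(U)=\mathbb Ef(\bar z_1,U)$. For fixed $U,U'$, the moment bounds of Lemma 7(i) give
$$\mathbb E\|f(\bar z_i,U)-f(\bar z_i,U')\|_F^2\le K^2\,\mathbb E|(U-U')\bar z_i|^2|\bar z_i|^2\le Cd\|U-U'\|_F^2.\tag{B.2}$$

**Leaving out one block.** Resampling $w_l$ changes $\nabla V(w_i)z_i^\top$ by at most $Cde^{-(i-l)/K}$ in $L^4$ for $i\ge l$, and not at all for $i<l$. It therefore changes $D$ by at most $Cd/N$ in $L^4$.

Let $D^i$ be $D$ with the noise in $I_i$ integrated out. Integrating out one variable at a time and applying Burkholder's inequality (C.3),
$$\|D-D^i\|_{L^4}\le C\sqrt k\,d/N.\tag{B.3}$$
In particular, $\|(D-D^i)\bar z_i\|_{L^2}\le C\sqrt k\beta$. Using (3) for the empirical part and (B.2) for $\bar f$, we obtain
$$Q(D)=\frac1N\sum_i\xi_i+O_P(\sqrt k\beta),\qquad\xi_i=f(\bar z_i,D^i)-\bar f(D^i).$$
Since $D^i$ is independent of $\bar z_i$, (B.2) with $U'=0$ gives $\mathbb E\|\xi_i\|_F^2\le Cd^3/N$. Pairs with $|i-j|\le k$ thus contribute at most $Ck\beta^2$ to $\mathbb E\|\frac1N\sum_i\xi_i\|_F^2$.

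**Leaving out two blocks.** Let $|i-j|>k$, so that $I_i$ and $I_j$ are disjoint. Let $D^{ij}$ be $D$ with both blocks integrated out, and put $\xi_{ij}=f(\bar z_i,D^{ij})-\bar f(D^{ij})$.

The variable $\xi_{ij}$ does not depend on block $I_j$, while $\xi_j$ and $\xi_{ji}$ integrate to zero over that block. The same holds with $i$ and $j$ exchanged. Hence
$$\mathbb E\langle\xi_i,\xi_j\rangle=\mathbb E\langle\xi_i-\xi_{ij},\;\xi_j-\xi_{ji}\rangle.$$
By (B.2), Jensen's inequality and (B.3),
$$\mathbb E\|\xi_i-\xi_{ij}\|_F^2\le Cd\,\mathbb E\|D^i-D^{ij}\|_F^2\le Cd\,\mathbb E\|D-D^j\|_F^2\le Ck\beta^2.$$
By Cauchy–Schwarz, these pairs also contribute at most $Ck\beta^2$. Markov's inequality finishes the proof. ∎

*Proof of Theorem 2.* Lemma 7(iii) gives $\|D\|=O_P(s)$. For $N\ge C_\delta d$, we therefore have $D=\bar D$ with probability at least $1-\delta/2$. Now (B.1), Lemmas 5 and 6, and (2) give (7).

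Under the additional condition on $N$, (7) implies $\hat\theta\in\theta_\star+\mathcal B$. On this set, $\Sigma=M^{-2}$ and $A=A_\star-M^{-1}\theta^{(2)}$ are $C$-Lipschitz functions of $\theta$ in operator norm. The bound on $\mathrm{err}_{\rm mle}$ follows. ∎

## Appendix C. Technical Tools

**Moment Inequalities.** By the Bakry–Émery criterion and tensorization [14], the noise sequence $W=(w_t)_{t\le N}$ satisfies a logarithmic Sobolev inequality with a constant depending only on $K$. Consequently [14, 15], for locally Lipschitz $\varphi$ and $p\ge2$,
$$\mathrm{Var}\,\varphi(W)\le K\,\mathbb E|\nabla\varphi|^2,\tag{C.1}$$
$$\|\varphi-\mathbb E\varphi\|_{L^p}\le C\sqrt p\,\|\nabla\varphi\|_{L^p}.\tag{C.2}$$
For martingale differences $m_l$ in a Hilbert space, Burkholder's inequality gives
$$\Big\|\sum_lm_l\Big\|_{L^4}^2\le C\sum_l\|m_l\|_{L^4}^2.\tag{C.3}$$

**Concentration along the Trajectory.** The unit sphere of $\mathbb R^r$ has a $\frac14$-net of size at most $9^r$. The operator norm of a matrix is at most twice the maximum of its bilinear form over two such nets [16].

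**Lemma 7.** *Suppose Assumptions 1 and 2 hold and $N\ge4d$.*

*(i) For fixed $U$ and $p\le8$, we have $\|Uz\|_{L^p}\le C\|U\|_F$ and $\|U^\top\nabla V(w)\|_{L^p}\le C\|U\|_F$. The first bound also holds for $\bar z$. Moreover, $\mathrm{Var}\langle\nabla V(w),Uz\rangle\le C\|U\|_F^2$.*

*(ii) The Jacobians of $D$ and $ZZ^\top/N$ with respect to $W$ have operator norm at most a random variable $\Lambda$ with $\|\Lambda\|_{L^N}\le C/\sqrt N$.*

*(iii) The operator norms $\|D\|$ and $\|ZZ^\top/N-\mathbb Ezz^\top\|$ are at most $Cs$ in $L^4$.*

*Proof.* Let $G=[\nabla V(w_1),\dots,\nabla V(w_N)]$. Both $G$ and $Z$ are centered, $C$-Lipschitz functions of $W$ in Frobenius norm. For $Z$, this follows from Young's convolution inequality and Assumption 2. The same is true of $\bar z$.

(i) Apply (C.2) to each coordinate and use Minkowski's inequality. The variance bound follows from (C.1), since the gradient has norm at most $C(|Uz|+|U^\top\nabla V(w)|)$.

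(ii) By (1) and the product rule, we may take $\Lambda=C(\|G\|+\|Z\|)/N$. Applying (C.2) with $p=N$ on nets shows that $\|G\|+\|Z\|$ is at most $C\sqrt N$ in $L^N$.

(iii) Both matrices are centered. By (ii) and (C.2) with $p=4d$, their bilinear forms at fixed unit vectors have $L^p$ norm at most $Cs$. Taking the maximum over at most $9^{4d}$ pairs of net points costs a factor of at most $9$. ∎

**Lemma 8.** *Let $A_\star=0$ and $N\ge d$. Let $p_i,p_i'$ be fixed functions of $z_i$, of dimension at most $2d$ and with sub-Gaussian norm at most $C$. With probability at least $1-Ce^{-d}$,*
$$\Big\|\frac1N\sum_ip_ip_i'^\top-\mathbb Ep_1p_1'^\top\Big\|\le Cs.$$

*Proof.* The terms with even indices are independent, as are those with odd indices. For unit vectors $a,a'$, the variable $\langle a,p_i\rangle\langle a',p_i'\rangle$ is sub-exponential. Apply Bernstein's inequality [16] to each of the two subsequences, and take a union bound over the nets. ∎
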